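# On Thresholds for Approximate Pure Nash Equilibria in Bandwidth Allocation Games with Arbitrary Rate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandwidth allocation game, a strategy places demands on several resources, each at most $\delta$ times the capacity. We let a resource with load $T$ pay $f(T)$ per unit of demand, where $f$ is any continuous, positive, nonincreasing function. The integral of $f$ is an approximate potential and yields $\kappa$-approximate pure Nash equilibria for an explicit factor $\kappa=\kappa_\delta(f)$.

We show that no argument can do much better. Let $1+\eta$ be the threshold above which all games with given $f$ and $\delta$ have approximate pure Nash equilibria. Then
$$\eta\le\kappa-1\le C\eta(1+|\ln\eta|)$$
for an absolute constant $C$, and the logarithm is necessary for small $\eta$. The threshold is exactly $\kappa$ if $f$ is log-concave, and at least $\kappa-4\ln\kappa-3$ if $Tf(T)$ is nondecreasing.

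Our main tool turns an improvement cycle into a game without approximate equilibria, provided that the cycle tolerates players who move too early at random. For proportional rationing, it improves the known lower bound on the threshold for every $\delta\le1$.

## 1 Introduction

When many customers use the same link, server or radio channel, each receives only part of what she asks for. How much is lost depends on the technology. A provider that rations a unit capacity proportionally delivers the fraction $\min(1,1/T)$ of every demand at load $T$. A slotted random access channel delivers the fraction $e^{-T}$. We call this function of the load the *rate function* of the resource.

Suppose that customers choose their resources selfishly and need different amounts of different resources. A pure Nash equilibrium may then fail to exist. The usual remedy is to ignore deviations that improve a customer's utility by a factor of at most $\alpha$, and to ask how large $\alpha$ must be for a stable state to exist.

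Upper bounds on this threshold usually come from potential functions, which rule out improvement cycles. A lower bound needs much more than a cycle, since every state has to be unstable. It is therefore conceivable that good equilibria exist far below the factor that a potential can certify. In this paper, we show that this does not happen for any rate function.

**Related Work.** Drees, Feldotto, Riechers and Skopalik [5] introduced $\delta$-share bandwidth allocation games, building on the budget games of [6]. They consider $f(T)=\min(1,1/T)$ and ask for the threshold $\alpha_\delta$. Their upper bound uses the integral of $f$ as a potential. Their lower bound uses a game in which two players have a choice, and equals $1+(3-2\sqrt2)\delta+O(\delta^2)$. That game relies on the kink of $f$. For $f(T)=e^{-T}$, it gives only $1+O(\delta^2)$, whereas the potential gives $1+\Theta(\delta)$.

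Siialov, Suzdaltsev and Zhukov [13] study general rate functions under the name of congestion games with resource-dependent weights and weight-scaled payoffs. Under regularity assumptions, they show that the integral potential has vanishing error when the resources are fixed and the number of players grows.

For exact equilibria, existence and convergence are known to go together. Harks and Klimm [8] proved that the only continuous costs guaranteeing pure equilibria in weighted congestion games are affine or exponential. With resource-dependent demands and proportional costs, only the affine ones remain [9]. These classes have potentials [10].

For approximate equilibria in cost minimization games, potentials were developed in [2, 3, 7], and lower bounds for particular cost classes in [3, 4, 7]. The games of Christodoulou et al. [4] set one heavy player against many light ones, as some of ours do.

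One of our constructions uses digraphs of large girth in which all small sets are dominated. These are due to Anbalagan et al. [1]. The other construction uses a finite form of the theorem of de Finetti and Ryll-Nardzewski [12], for which we give a direct argument.

**Our Contribution.** Let $f$ be continuous, positive and nonincreasing. Let $\alpha_\delta(f)=1+\eta$ be the threshold, and let
$$\kappa=\kappa_\delta(f):=\sup_{T\ge0,\ 0<x\le\delta}\ \frac{\int_T^{T+x}f(t)\,dt}{x\,f(T+x)}$$
be the factor certified by the integral potential. We prove the following.

- For every $f$ and $\delta$, we have $\eta\le\kappa-1\le C\eta(1+|\ln\eta|)$ with an absolute constant $C$ (Theorem 4.7). If all games of the class have approximate equilibria, then improvement dynamics converge in all of them, with an error that is larger by only a logarithmic factor.
- The logarithm in this comparison of $\eta$ and $\kappa-1$ cannot be removed for small $\eta$ (Theorem 4.8).
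- If $f$ is log-concave, then $\alpha_\delta(f)=\kappa$ for every $\delta$ (Theorem 4.9). For random access, the threshold is exactly $(e^\delta-1)/\delta$.
- If the throughput $Tf(T)$ is nondecreasing and $\kappa$ is finite, then $\alpha_\delta(f)\ge\kappa-4\ln\kappa-3$ (Theorem 4.6).
- If $f$ is fixed and nonconstant and $\ln f$ is Lipschitz, then $\alpha_\delta(f)=1+\Theta(\delta)$ as $\delta\to0$ (Corollary 4.4).

The main tool is Theorem 3.3, which reduces non-existence to a polynomial inequality in one variable. For the games of [5], it raises the lower bound to $1+(2-\sqrt3)\delta-O(\delta^2)$.

We do not determine the exact threshold of those games. We also do not know whether the logarithm in the first result is needed for large $\eta$. The games we construct are finite but very large.

## 2 Model and Preliminaries

A *rate function* is a continuous nonincreasing function $f:(0,\infty)\to(0,\infty)$. An *$f$-game* has finitely many players, finitely many resources $r$ with capacities $b_r>0$, and a finite strategy space for each player. A strategy $s_i$ specifies a demand $s_i(r)\ge0$ on every resource. We call $s_i(r)/b_r$ the *relative demand*. The game is *$\delta$-share* if all relative demands are at most $\delta$.

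In a strategy profile $\mathsf s$, the *load* of $r$ is $T_r(\mathsf s):=\sum_i s_i(r)/b_r$. The utility of player $i$ is
$$u_i(\mathsf s):=\sum_{r:\,s_i(r)>0}s_i(r)\,f(T_r(\mathsf s)).$$

For $\alpha\ge1$, an *$\alpha$-move* is a strategy change after which the moving player has more than $\alpha$ times her previous utility. A profile without $\alpha$-moves is an *$\alpha$-approximate pure Nash equilibrium* ($\alpha$-NE).

Given $f$ and $\delta$, we call $\alpha$ *attainable* if every $\delta$-share $f$-game has an $\alpha$-NE. The *threshold* $\alpha_\delta(f)\in[1,\infty]$ is the infimum of the attainable values.

We use three elementary operations.

- Multiplying the capacity of a resource and all demands on it by the same number *scales* its utilities by this number.
- *Auxiliary players*, who have a single strategy, can put any *background load* on a resource.
- A resource used by only one strategy adds any desired positive *private utility* to that strategy.

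If $\kappa<\infty$, we use the potential $\phi(\mathsf s):=\sum_r b_r\int_0^{T_r(\mathsf s)}f(t)\,dt$. The next lemma is the argument of [5].

**Lemma 2.1.** *Let $\kappa<\infty$. If a strategy change takes the utility of the moving player from $u$ to $u'$, then $\phi$ grows by at least $u'-\kappa u$.*

*Proof.* Adding a relative demand $x$ to a load $T$ on $r$ raises $\phi$ by $b_r\int_T^{T+x}f$. This lies between the resulting utility $b_rxf(T+x)$ and $\kappa$ times that utility. Remove the old strategy and then add the new one. ∎

## 3 Games without Approximate Pure Nash Equilibria

We will arrange players on a line so that each wants to follow her predecessors, and make the first players oppose the last one. The difficulty is that a player must want to follow whatever her successors do. We show that it suffices to consider successors who act independently at random.

**Definition 3.1.** A *template* is a $\delta$-share $f$-game with auxiliary players and ordered *main players* $1,\dots,k$, each having two strategies $0$ and $1$.

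Let $p\in[0,1]$ and $o\in\{0,1\}$. In *wave $o$*, we evaluate the switch of each main player $j$ from $1-o$ to $o$ in the following situation. Players $1,\dots,j-1$ play $o$, and each of the players $j+1,\dots,k$ plays $o$ independently with probability $p$.

We denote by $U^-(p)$ and $U^+(p)$ the expected utility of $j$ before and after the switch, summed over all $j$ and both waves. The template is *$\alpha$-robust* if $U^+(p)>\alpha U^-(p)$ for all $p\in[0,1]$.

If templates are placed one after another, with disjoint players and resources, their functions $U^\pm$ add up.

For $z=(z_{j+1},\dots,z_k)\in\{0,1\}^{k-j}$, let $U_j^\pm(z)$ be the utilities of $j$, summed over both waves, when a later player $l$ plays $o$ exactly if $z_l=1$. For $D=\{d_1<\dots<d_k\}\subseteq\{1,\dots,n\}$ and $\xi\in\{0,1\}^n$, define
$$U^\pm(D,\xi):=\sum_{j=1}^kU_j^\pm(\xi_{d_{j+1}-d_j},\dots,\xi_{d_k-d_j}).$$

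**Lemma 3.2.** *For every $\alpha$-robust template, there are $n\ge2$ and weights $\lambda_D\ge0$ such that*
$$\sum_D\lambda_D\bigl(U^+(D,\xi)-\alpha U^-(D,\xi)\bigr)>0\qquad\text{for all }\xi\in\{0,1\}^n.$$

*Proof.* By the minimax theorem, it suffices to find $n$ such that, for every distribution of $\xi$, some $D$ satisfies $\mathbb E[U^+(D,\xi)-\alpha U^-(D,\xi)]>0$.

Write each $U_j^+-\alpha U_j^-$ as a multilinear polynomial. Setting all variables to $p$ and summing over $j$ gives $U^+(p)-\alpha U^-(p)$. Let $\beta>0$ be the minimum of this function on $[0,1]$. Let $A$ be the sum of the absolute values of all coefficients of the $k$ polynomials. Put $\theta:=\beta/(4A)$ and choose an integer $M\ge\max(k,k^2/\theta)$.

Fix a distribution of $\xi$. For $1\le r<k$, define the *moment* of a set $\{c_0<\dots<c_r\}$ as
$$\mathbb E\prod_{i=1}^r\xi_{c_i-c_0}.$$
Color the set by its moment, rounded down to a multiple of $\theta$. By Ramsey's theorem, if $n$ is large enough, there is a set $H$ of size $M+1$ whose $(r+1)$-subsets have a single color for each such $r$. The required $n$ does not depend on the distribution.

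Let $c_0:=\min H$ and consider the random variable
$$\pi:=\frac1M\sum_{c\in H\setminus\{c_0\}}\xi_{c-c_0}\in[0,1].$$
In the expansion of $\pi^r$, at most a fraction $r^2/M\le\theta$ of the terms have a repeated index. So the moment of every $(r+1)$-subset of $H$ is within $2\theta$ of $\mathbb E\pi^r$.

For $D\subseteq H$, the expectation of every nonconstant monomial in $U^\pm(D,\xi)$ is such a moment. Therefore
$$\mathbb E[U^+(D,\xi)-\alpha U^-(D,\xi)]\ge\mathbb E[U^+(\pi)-\alpha U^-(\pi)]-2\theta A\ge\beta/2.\qquad∎$$

**Theorem 3.3.** *Let $\alpha\ge1$. If there is an $\alpha$-robust template, then there is a $\delta$-share $f$-game without an $\alpha$-NE in which every player has at most two strategies.*

*Proof.* For $p=0$, the two waves form a closed sequence of strategy changes. Lemma 2.1 therefore implies $\alpha<\kappa$. By the definition of $\kappa$ and the monotonicity of $f$, there is an $S>0$ with
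$$f(S)>\alpha f(S+\delta).\tag{1}$$

Take $n$ and $\lambda_D$ from Lemma 3.2 and put $W^\pm(\xi):=\sum_D\lambda_DU^\pm(D,\xi)$. Choose $\rho>1$ and $\beta'>0$ such that
$$\rho^{-n}W^+(\xi)-\alpha W^-(\xi)\ge\beta'\qquad\text{for all }\xi.\tag{2}$$

*The line.* For an integer $N$ to be chosen later, we create players $2-n,\dots,N+n-1$. Those up to $N$ have the strategies $0$ and $1$. The others have only strategy $0$.

For every $t\in\{1-n,\dots,N-1\}$, every $D$ with $\lambda_D>0$ and every $c\in\{0,1\}$, we add a copy of the resources and auxiliary players of the template, scaled by $\lambda_D\rho^t$. Player $t+d_j$ takes the role of main player $j$ in this copy. Her strategy $a$ places the demands of strategy $a+c\bmod2$ of that role.

*The feedback.* We call the players $2-n,\dots,0$ *heads*. The utility of a head from all copies is bounded by a number $U$ that does not depend on $N$.

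Let $y:=\min(S,\delta)$. For each head and each $a\in\{0,1\}$, we add a resource with capacity $B$ and background load $S-y$. Strategy $a$ of the head has relative demand $y$ on it, and strategy $a$ of player $N$ has relative demand $\delta$. By (1), we can fix $B$ such that
$$Byf(S)>\alpha\bigl(Byf(S+\delta)+U\bigr).$$
Player $N$ receives at most $V:=nB\delta f(\delta)$ from these resources. Finally, we choose $N\ge1$ with $\rho^N\beta'>\alpha V$.

*No profile is stable.* A head who plays the same strategy as player $N$ has an $\alpha$-move, by the choice of $B$. So assume that all heads play $o$ and player $N$ plays $1-o$. Let $i\in\{1,\dots,N\}$ be the first player who plays $1-o$. Define $\xi$ by setting $\xi_l=1$ exactly if player $i+l$ plays $o$.

For each $D$ with $\lambda_D>0$ and each $j$, player $i$ takes role $j$ in the two copies with $t=i-d_j$. Her switch to $o$ belongs to wave $0$ in one of them and to wave $1$ in the other.

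Since $\rho^{i-n}\le\rho^t\le\rho^i$, her utility from all copies is at most $\rho^iW^-(\xi)$ before the switch and at least $\rho^{i-n}W^+(\xi)$ afterwards. By (2), and by the choice of $N$ if $i=N$, the switch is an $\alpha$-move. ∎

We will mainly use two templates.

**Definition 3.4.** Let $T\ge0$ and $0<x\le\delta$. Both templates have one resource with capacity $1/x$ and background load $T$. If the main players demand $n$ in total, it pays $g(n):=f(T+nx)$ per unit of demand. A strategy that does not use the resource has utility $0$.

- In the *pair*, player 1 has demand $1$ under strategy $0$, and player 2 has demand $1$ under strategy $1$.
- The *staircase* has integer parameters $\ell,w\ge1$ with $\ell x\le\delta$. The first $w$ players are *large* and have demand $\ell$ under strategy $0$. The next $\ell w$ players are *small* and have demand $1$ under strategy $1$.

For the pair, the definition gives
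$$U^+(p)=(1+p)g(1)+(1-p)g(2),\qquad U^-(p)=(1-p)g(1)+(1+p)g(2).\tag{3}$$
The pair gains nothing for $p=0$, but it profits from players who move early. It will compensate for the losses that such players cause in a staircase.

Fix a wave $o$ of a staircase. Let $Z_j$ be the total demand when players $1,\dots,j$ play $o$ and the others do so independently with probability $p$. For a function $\Psi$ of the total demand, let $\Delta_j\Psi$ be its expected change when $j$ switches. Conditioning on the strategy of $j$ in $Z_{j-1}$ shows that
$$(1-p)\,\Delta_j\Psi=\mathbb E\Psi(Z_j)-\mathbb E\Psi(Z_{j-1}).\tag{4}$$
Let $\Phi(n):=g(1)+\dots+g(n)$ be Rosenthal's potential [11].

**Lemma 3.5.** *In each wave of a staircase, $\sum_j\Delta_j\Phi\ge0$ for all $p\in[0,1]$.*

*Proof.* By (4), we have $(1-p)\sum_j\Delta_j\Phi=\Phi(\ell w)-\mathbb E\Phi(Z_0)$. This is nonnegative because $\Phi$ is concave and $\mathbb EZ_0=\ell w$. The case $p=1$ follows by continuity. ∎

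## 4 Approximate Pure Nash Equilibria

Throughout this section, $f$ is a rate function, $\delta>0$ and $\kappa=\kappa_\delta(f)$. The upper bound on the threshold is immediate from Lemma 2.1.

**Theorem 4.1.** *If $\alpha\ge\kappa$, every sequence of $\alpha$-moves in a $\delta$-share $f$-game is finite. Hence $\alpha_\delta(f)\le\kappa$.*

For the lower bound, we begin with factors close to $1$. Such a factor can only be attainable if the second differences of $f$ are bounded from above at every scale.

**Lemma 4.2.** *Let $1+\eta$ be attainable. Let $S>0$, $0<x\le\min(S,\delta/2)$ and $\Gamma(n):=f(S+nx)$. Then, for every integer $w\ge1$,*
$$\Gamma(0)-2\Gamma(2w)+\Gamma(4w)\le16\,\eta\,w\,\Gamma(0).$$

*Proof.* Take two staircases with parameters $x$, $\ell=2$ and $w$, and with background loads $S-x$ and $S$. Let
$$d:=\max_{0\le n<4w}\bigl(\Gamma(n)-\Gamma(n+1)\bigr).$$

The utility of a small player equals her marginal contribution to $\Phi$. The utility of a large player falls short of her marginal contribution by $g(n+1)-g(n+2)$, where $n$ is the demand of the other main players. Summed over both staircases, the shortfall is $\Gamma(n)-\Gamma(n+2)$.

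Large players leave in wave $1$ and enter in wave $0$. Let $A_o$ be their total expected shortfall in wave $o$, so that $0\le A_o\le2wd$. By Lemma 3.5, the two staircases together satisfy
$$U^+(p)-U^-(p)\ge A_1-A_0.$$

We estimate $A_o$ by summing (4) over the large players, with $\Psi=\Gamma$. In the random profile defining $Z_0$, let $P$ be the number of small players who play $o$, and let $Q$ be twice the number of large players who do. Both have mean $2wp$.

In wave $1$, we have $Z_0=2w-Q+P$ and $Z_w=P$. Hence
$$A_1\ge(1-p)A_1=\mathbb E\Gamma(P)-\mathbb E\Gamma(2w-Q+P)\ge\Gamma(0)-\Gamma(2w)-4wpd.$$
In wave $0$, we have $Z_0=2w+Q-P$ and $Z_w=4w-P$. Hence
$$A_0=pA_0+\mathbb E\Gamma(2w+Q-P)-\mathbb E\Gamma(4w-P)\le\Gamma(2w)-\Gamma(4w)+4wpd.$$

Now append $4w$ pairs with background load $S+(n-1)x$, where $n$ attains the maximum $d$. By (3), they add exactly $8wpd$ to $U^+-U^-$. For the combined template and all $p$, we obtain
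$$U^+(p)-U^-(p)\ge\Gamma(0)-2\Gamma(2w)+\Gamma(4w).$$

The demands of its main players add up to $16w$. Each demand is withdrawn in exactly one wave, and no rate exceeds $\Gamma(0)$. So $U^-(p)\le16w\Gamma(0)$. If the lemma failed, the template would be $(1+\eta)$-robust, contradicting Theorem 3.3. ∎

**Theorem 4.3.** *If $1+\eta$ is attainable and $0<\eta\le2^{-10}$, then*
$$\kappa-1\le4\eta\bigl(8\log_2(1/\eta)+9\bigr).$$

*Proof.* In the setting of Lemma 4.2, let $a_w:=(\Gamma(0)-\Gamma(2w))/w$. The lemma says that $a_w-a_{2w}\le8\eta\Gamma(0)$. Positivity of $f$ gives $a_w\le\Gamma(0)/w$.

Summing over $w=1,2,4,\dots,2^{i-1}$ with $i:=\lceil\log_2(1/\eta)\rceil$ yields
$$\Gamma(0)-\Gamma(1)\le a_1\le(8\eta i+2^{-i})\Gamma(0)\le\mu\Gamma(0),$$
where $\mu:=\eta(8\log_2(1/\eta)+9)<1/4$. Taking $S=T+x$, we get
$$f(T+2x)\ge(1-\mu)f(T+x)\qquad\text{for all }T\ge0,\ 0<x\le\delta/2.$$
For $0<x\le\delta$, repeated application gives
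$$\int_T^{T+x}f\le\sum_{j\ge1}2^{-j}x\,f(T+2^{-j}x)\le xf(T+x)\sum_{j\ge1}(2-2\mu)^{-j}=\frac{xf(T+x)}{1-2\mu}.$$
Thus $\kappa-1\le2\mu/(1-2\mu)\le4\mu$. ∎

For a fixed rate function, a single scale is enough.

**Corollary 4.4.** *For every nonconstant rate function $f$, we have $\alpha_\delta(f)=1+\Omega(\delta)$ as $\delta\to0$. If in addition $\ln f$ is Lipschitz, then $\alpha_\delta(f)=1+\Theta(\delta)$. The constants depend on $f$.*

*Proof.* Choose $S$ with $f(S)>\inf f$, and then $h$ so large that $f(S)-2f(S+h)+f(S+2h)>0$. For $\delta\le S$, apply Lemma 4.2 with $w=\lceil h/\delta\rceil$ and $x=h/(2w)$. If $\ln f$ is Lipschitz, then $\kappa=1+O(\delta)$, and Theorem 4.1 gives the upper bound. ∎

Large factors need a different construction. In it, a large player vacates a resource and small players move in, while a digraph limits how crowded the vacated resources can become. We use the following result [1, Theorem 4.4].

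> For all positive integers $K$ and $m$, there is a finite digraph without directed cycles of length at most $K$ such that, for every set of at most $m$ vertices, some vertex has an arc to each member of the set.

Fix $T\ge0$ and $0<x\le\delta$, and put
$$h(t):=\frac{f(T+tx)}{f(T+x)}.$$
Then $h(1)=1$, and $\kappa$ is the supremum of $\int_0^1h$ over all choices of $T$ and $x$.

A *standard resource of weight $b$* has background load $T$ and capacity $b/(xf(T+x))$. On such a resource, we measure relative demands and loads in multiples of $x$ and do not count the background. A demand $a\le1$ at load $t$ then yields the utility $b\,a\,h(t)$.

**Lemma 4.5.** *If $\alpha$ is attainable and $\gamma:=1/(6\alpha^4)$, then $\int_0^\gamma h\le\alpha+1$.*

*Proof.* Assume the contrary. For a sufficiently large integer $N$ and $m:=\lfloor\gamma N\rfloor$,
$$G:=\frac1N\sum_{j=1}^mh(j/N)\ge\int_{1/N}^\gamma h>\alpha+1.$$
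In particular, $h(1/N)\ge G/\gamma>4\alpha^2$. By continuity, there are $0<t_1<t_2<1$ with $h(t_1)=4\alpha^2$ and $h(t_2)=3\alpha^2$. Put
$$\zeta:=t_2-t_1,\qquad Z:=\lceil mN\,h(\zeta)\rceil,\qquad K:=ZN\ge mN.$$
Take a digraph as above for $K$ and $m$, with vertex set $V$.

Every $v\in V$ has a *pool*, which is a standard resource of weight $1$. There is also one *common* standard resource of weight $m^2$. The players are as follows.

- Each $v\in V$ has an *owner*. She can stay *home*, with demand $1$ on her own pool and private utility $1/\alpha$. She can also *travel* to any set of at most $m$ out-neighbors of $v$, possibly empty. She then has demand $1/N$ on each of their pools and demand $1/(mN)$ on the common resource.
- There are more than $|V|/\zeta$ *outsiders*. An outsider can be *idle*, with private utility $2\alpha\zeta Z$. She can also be *active* on any set of at most $Z$ pools, with demand $\zeta$ on each.

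Suppose that this game has an $\alpha$-NE, and let $X\subseteq V$ be the set of travelling owners. We note three facts.

- Every owner has utility at least $1/\alpha^2$, since she could stay home.
- The pool of a vertex outside $X$ has load at least $1$, and thus pays at most $1$ per unit of demand.
- The common resource pays each traveller $\frac mNh\bigl(\frac{|X|}{mN}\bigr)$. This is at most $\gamma$ if $|X|\ge mN$.

*Step 1: some outsider is idle.* An active outsider has utility at least $2\zeta Z$, so she uses a pool with load below $1$. Such a pool carries fewer than $1/\zeta$ outsiders. Hence at most $|V|/\zeta$ outsiders are active.

*Step 2: $|X|\le K$.* Call a pool *light* if its load is below $t_1$. There are fewer than $Z$ light pools. Otherwise, an idle outsider could obtain $3\alpha^2\zeta Z$, which would be an $\alpha$-move.

Suppose $|X|\ge mN$. A traveller who uses no light pool has utility at most $\gamma(4\alpha^2+1)<1/\alpha^2$. So every traveller uses a light pool. Each light pool carries fewer than $N$ travellers, which gives $|X|\le ZN$.

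*Step 3: $|X|<mN$.* By Step 2, the set $X$ induces an acyclic digraph. Order it as $y_1,y_2,\dots$ so that all arcs point forward. The last traveller uses only pools of vertices outside $X$. If $|X|\ge mN$, her utility would be at most $2\gamma<1/\alpha^2$.

*Step 4: all outsiders are idle.* By Step 3, an active outsider would receive at most $\zeta(|X|h(\zeta)+Z)<2\zeta Z$.

*Step 5: some owner has an $\alpha$-move.* Let $Y$ consist of the first $\min(m,|X|)$ vertices of $X$, and let $z$ be a vertex with an arc to each of them. Then $z\notin X$, because either $X$ is empty or $y_1$ has no in-neighbor in $X$. So the owner of $z$ is at home and has utility at most $1+1/\alpha$.

Let her travel to $Y$. If $|X|<m$, the common resource pays her at least $\frac mNh(1/N)\ge G$. Otherwise, she enters the pools of $y_1,\dots,y_m$. Before she does so, the pool of $y_j$ can only be used by the owners of $y_1,\dots,y_{j-1}$. She therefore receives at least $h(j/N)/N$ from it, and at least $G$ in total.

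Since $G>\alpha(1+1/\alpha)$, this is an $\alpha$-move, a contradiction. ∎

**Theorem 4.6.** *If $\alpha$ is attainable, then $\kappa\le\alpha(4\ln\alpha+5)$. If $Tf(T)$ is nondecreasing and $\kappa<\infty$, then*
$$\kappa-4\ln\kappa-3\le\alpha_\delta(f)\le\kappa.$$

*Proof.* Let $\alpha$ be attainable. In view of Lemma 4.5, it remains to bound $\int_\gamma^1h$.

For $0<t\le1$, consider the two-player game of [5] on four standard resources of weight $1$. The first player chooses $(t,1,0,0)$ or $(0,0,1,t)$. The second chooses $(1,0,t,0)$ or $(0,t,0,1)$.

In every profile, exactly one resource is shared. The player with demand $t$ on it has utility at most $1+t$ and obtains at least $th(t)$ by switching. Hence $h(t)\le\alpha(1+1/t)$, and
$$\int_0^1h\le\alpha+1+\alpha\bigl(1+\ln(6\alpha^4)\bigr)\le\alpha(4\ln\alpha+5).$$

If the throughput is nondecreasing, then $h(t)\le(T+x)/(T+tx)\le1/t$. This gives
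$$\kappa\le\alpha+1+\ln(6\alpha^4)\le\alpha+4\ln\alpha+3.$$
Let $\alpha$ tend to $\alpha_\delta(f)$ and use $\alpha_\delta(f)\le\kappa$. ∎

For example, $f(T)=T^{\varepsilon-1}$ with $0<\varepsilon<1$ has $\kappa=1/\varepsilon$. Its threshold is therefore $1/\varepsilon-O(\ln(1/\varepsilon))$ as $\varepsilon\to0$, for every $\delta$.

Together, the two constructions cover all factors.

**Theorem 4.7.** *There is an absolute constant $C$ such that the following holds for every rate function $f$ and every $\delta>0$. The threshold $\alpha_\delta(f)=1+\eta$ is finite if and only if $\kappa_\delta(f)$ is finite. In that case,*
$$\eta\le\kappa_\delta(f)-1\le C\,\eta\,(1+|\ln\eta|),$$
*where the right-hand side is $0$ for $\eta=0$.*

*Proof.* The first inequality is Theorem 4.1. Suppose that $\eta$ is finite and let $\eta'>\eta$, so that $1+\eta'$ is attainable. We obtain $\kappa-1\le C\eta'(1+|\ln\eta'|)$ from Theorem 4.3 if $\eta'\le2^{-10}$, and from Theorem 4.6 otherwise. Let $\eta'$ tend to $\eta$. ∎

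Next we show that the logarithm is needed. We take a rate function whose slope changes slowly over many scales, and adapt the exact potential for affine functions [10].

**Theorem 4.8.** *For every $0<\eta\le1/16$, there is a rate function $f$ with*
$$\alpha_1(f)\le1+\eta\qquad\text{and}\qquad\kappa_1(f)-1\ge\frac\eta2\ln\frac1{4\eta}.$$

*Proof.* Let
$$\sigma(T):=\eta\max\Bigl(0,\ \ln\frac1{2\eta(1+T)}\Bigr),\qquad f(T):=1-\int_0^T\sigma.$$
Since $\int_0^\infty\sigma\le1/2$, we have $1/2\le f\le1$. Moreover,
$$\int_T^{T+x}f-xf(T+x)=\int_0^xy\,\sigma(T+y)\,dy.$$
Taking $T=0$ and $x=1$ gives $\kappa_1(f)-1\ge\sigma(1)/2$, as claimed.

For a resource with load $T$, let $Q\le T$ be the sum of the squared relative demands, and put $\psi:=\int_0^Tf-\frac12\sigma(T)Q$. Adding a relative demand $x\le1$ changes $\psi$ by
$$xf(T+x)+\int_0^xy\bigl(\sigma(T+y)-\sigma(T+x)\bigr)dy+\frac Q2\bigl(\sigma(T)-\sigma(T+x)\bigr).$$
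The last two terms are nonnegative. Their sum is at most
$$\frac{x^2+Q}2\cdot\frac{\eta x}{1+T}\le\frac{\eta x}2\le\eta\,xf(T+x).$$
As in Lemma 2.1, the function $\sum_rb_r\psi_r$ therefore grows with every $(1+\eta)$-move. ∎

For log-concave rate functions, nothing at all is lost.

**Theorem 4.9.** *Let $f$ be a log-concave rate function, and let $\tau\in[0,\infty]$ be the limiting slope of $-\ln f$. For every $\delta>0$,*
$$\alpha_\delta(f)=\kappa_\delta(f)=\frac{e^{\tau\delta}-1}{\tau\delta},$$
*where the fraction is $1$ for $\tau=0$ and $\infty$ for $\tau=\infty$.*

*Proof.* For $t>0$, the ratio $f(T+t)/f(T)$ decreases to $e^{-\tau t}$ as $T\to\infty$. This gives the formula for $\kappa$. The cases $\tau=0$ and $\tau=\infty$ now follow from Theorem 4.7. So let $a:=\tau\delta\in(0,\infty)$ and $1\le\alpha<\kappa$.

We first treat $f(T)=e^{-\tau T}$. Choose $\ell$ so large that
$$\kappa':=\frac1\ell\sum_{i=0}^{\ell-1}e^{ai/\ell}>\alpha.$$
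Consider the staircase with $T=0$ and $x=\delta/\ell$, so that $g(n)=e^{-an/\ell}$. The marginal contribution of a large player to $\Phi$ is exactly $\kappa'$ times her utility. By Lemma 3.5, the contribution of wave $1$ to $U^+$ is at least $\kappa'$ times its contribution to $U^-$.

By Jensen's inequality, the last large player alone contributes at least $\ell e^{-a-apw}$ to $U^-$ in wave $1$. In wave $0$, the small players leave while all large players are present, so this wave contributes at most $\ell we^{-aw}$ to $U^-$. Hence
$$U^+(p)-\alpha U^-(p)\ge\ell e^{-aw}\Bigl((\kappa'-\alpha)e^{(1-p)aw-a}-\alpha w\Bigr).\tag{5}$$

By (3), the pair with $T=0$ and $x=\delta$ has $U^+(1)/U^-(1)=e^a>\alpha$. We can therefore scale it and choose $p_0<1$ so that its function $U^+-\alpha U^-$ exceeds $\alpha$ on $[p_0,1]$. On $[0,1]$, this function is at least $-c$ for some constant $c$.

Append this pair to the staircase, scaled further by $\ell we^{-aw}$. By (5), the combined function $U^+-\alpha U^-$ is positive for $p\ge p_0$. For $p\le p_0$, it is positive as soon as
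$$(\kappa'-\alpha)e^{(1-p_0)aw-a}>(\alpha+c)w,$$
which holds for large $w$. Theorem 3.3 yields a game without an $\alpha$-NE.

For general $f$, take this game, add a background load $T$ to every resource, scale every resource by $1/f(T)$, and use the rate function $f$. As $T\to\infty$, the utilities of the original players converge to their previous values. The absence of an $\alpha$-NE is certified by finitely many strict inequalities, so it persists for large $T$. ∎

## 5 Proportional Rationing

In this last section, we return to $f(T)=\min(1,1/T)$ and write $\alpha_\delta$ for its threshold. The lower bound of [5] is obtained by maximizing
$$\frac{\delta+\gamma/(1+\gamma)}{\gamma+\delta/(1+\gamma)}$$
over $\gamma$. Theorem 3.3 allows us to split the demand $\gamma$ among many players. This replaces $\gamma/(1+\gamma)$ by the strictly larger $\ln(1+\gamma)$.

**Theorem 5.1.** *For $0<\gamma\le\delta\le1$,*
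$$\alpha_\delta\ge\frac{\delta+\ln(1+\gamma)}{\gamma+\delta/(1+\gamma)}.$$
*In particular, $\alpha_\delta\ge1+(2-\sqrt3)\delta-O(\delta^2)$.*

*Proof.* We use a template with one resource of capacity $1$ and background load $1-\delta$. The first $k$ main players have demand $\gamma/k$ under strategy $1$. The last one has demand $\delta$ under strategy $0$. All other demands are zero.

In wave $0$, the first $k$ players give up at most $\gamma$, and the last player gains $\delta$. In wave $1$, the last player gives up $\delta/(1+\gamma)$.

It remains to consider the entry of a player $j\le k$ in wave $1$. With probability $p$, the last player is absent and the rate is $1$. Otherwise, the load is at least $1$ and has mean $1+p\gamma+(1-p)\gamma j/k$. By Jensen's inequality, these players gain in total at least
$$p\gamma+\sum_{j=1}^k\frac{(1-p)\gamma/k}{1+p\gamma+(1-p)\gamma j/k}\ge p\gamma+\ln\frac{1+\gamma}{1+p\gamma}-\frac\gamma k\ge\ln(1+\gamma)-\frac\gamma k.$$

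So for every $\alpha$ below the stated bound, the template is $\alpha$-robust when $k$ is large, and Theorem 3.3 applies. The second claim follows with $\gamma=(\sqrt3-1)\delta$. ∎

| $\delta$ | 0.1 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| Upper bound of [5] | 1.0485 | 1.0946 | 1.1816 | 1.2637 | 1.3422 | 1.4181 |
| Theorem 5.1 | 1.0256 | 1.0495 | 1.0932 | 1.1331 | 1.1701 | 1.2046 |
| Lower bound of [5] | 1.0170 | 1.0335 | 1.0656 | 1.0964 | 1.1261 | 1.1547 |

*Table 1: Bounds on $\alpha_\delta$ for proportional rationing.*

For large $\delta$, Theorem 4.6 applies, and we only have to estimate $\kappa$. Let $I:=\int_T^{T+x}f$. The ratio defining $\kappa$ equals $1$ if $T+x\le1$. Otherwise, it equals
$$I+\frac{TI}x\le I+\min(T,1)\le1+\ln(1+\delta).$$
For $\delta\ge1$, the choice $T=0$ and $x=\delta$ gives $\kappa\ge1+\ln\delta$. Hence $\alpha_\delta=(1+o(1))\ln\delta$ as $\delta\to\infty$.

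This also calls for a correction. The lower bound in [5, Theorem 4.4] is stated for all $\delta>0$ and grows like $\sqrt\delta/2$, so it cannot hold for large $\delta$. Its proof credits an unshared demand $\delta$ on a unit capacity with utility $\delta$, which is valid only for $\delta\le1$.
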